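# On the maximal dimension of the set of realization functions of critical points for shallow ReLU networks with piecewise polynomial targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider shallow artificial neural networks (ANNs) with rectified linear unit (ReLU) activation, uniformly distributed input, and squared error. Ibragimov, Jentzen, Kröger, and Riekert proved that, with one input, one hidden neuron, and a continuous piecewise polynomial target function, the critical points of the risk realize only finitely many functions. We determine what remains of this theorem for larger widths.

The first main result shows that finiteness fails at width two. We give an explicit target function, itself a ReLU ANN with five hidden neurons, for which every width $h\ge2$ admits a continuum of realization functions of non-global local minimum points.

The second main result concerns one input and any width $h\ge2$. For every continuous piecewise polynomial target function, the realization functions of critical points form a set of Hausdorff dimension at most $\lceil h/3\rceil$. For suitable piecewise affine target functions depending on $h$, this dimension is attained by non-global local minimum points, and for others by global minimum points.

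## 1 Introduction

Piecewise polynomial target functions are a standard class in the convergence theory of gradient flows for ReLU ANNs. For this class, bounded trajectories converge to critical points of the risk (Eberle et al. [6]). One would therefore like to know how many different functions the critical points realize.

Ibragimov et al. [8] proved two results on this question. There is a Lipschitz continuous target function with uncountably many realization functions of non-global local minimum points at every width $h\ge2$ [8, Theorem 1.1]. In contrast, for one input, one hidden neuron, and a continuous piecewise polynomial target function, the critical points realize finitely many functions [8, Theorem 1.2]. The target function in the first result involves square roots, and the second result shows that the underlying one-neuron construction cannot be made piecewise polynomial. This leaves open whether piecewise polynomial target functions give finiteness at every width.

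For affine target functions in one variable, all critical points were classified by Cheridito et al. [4]. Non-global local minimum points have been constructed in many other situations. We mention Christof & Kowalczyk [5] for minima with affine realizations, Safran & Shamir [9] and Zimmermann et al. [10] for teacher networks with Gaussian input, and Huang et al. [7] for a polynomial target function in three variables. The non-isolated minima in [5, 7] arise from different parameters which realize one function, whereas here the function itself varies. For linear splines with free knots, Barrow et al. [2] gave conditions for the uniqueness of best $L^2$-approximations and examples with at least two of them.

To state our results, let $d,h\in\mathbb N$, $L>0$, and $f\in C([0,L]^d,\mathbb R)$. For $\theta=((w_j,b_j,a_j)_{j\le h},c)\in\mathbb R^{dh+2h+1}$ let
$$\mathcal N^\theta(x)=c+\sum_{j=1}^h a_j\,(b_j+\langle w_j,x\rangle)_+,\qquad \mathcal R_{f,h}(\theta)=\int_{[0,L]^d}|\mathcal N^\theta(x)-f(x)|^2\,dx .$$

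**Theorem 1.1.** *Let $d\in\mathbb N$, $L=12$, and $f(x)=f_*(x_1)$, where*
$$f_*(x)=-24(1-x)_++3(2-x)_++(4-x)_+-6(5-x)_++2(7-x)_+ .\tag{1.1}$$
*For $t\in(3,4)$ let*
$$N_t(x)=\frac{3(t-2)^3\big(\frac{4t}{t-2}-x\big)_+-192\,(t-x)_+}{t^2(6-t)}.\tag{1.2}$$
*Then for every $h\ge2$ the pairwise different functions $x\mapsto N_t(x_1)$ are realization functions of local minimum points of $\mathcal R_{f,h}$ with risk $64\cdot12^{d-1}$. The infimum of $\mathcal R_{f,h}$ is at most $20\cdot 12^{d-1}$, and it is zero for $h\ge5$.*

Thus the finiteness statements in [8, Theorem 1.2] extend to no larger width, even for piecewise affine target functions. Scaling $f$ makes the gap in risk arbitrarily large. Hence the target function in [8, Theorem 1.1] can be taken to be a ReLU ANN.

The second main result identifies the statement that replaces finiteness. For $d=1$ let $I_j=\{x\in[0,L]\colon b_j+w_jx>0\}$ and $E=\mathcal N^\theta-f$. We call $\theta$ *critical* if, for all $j$,
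$$\int_0^L E\,dx=\int_{I_j}(b_j+w_jx)E\,dx=a_j\int_{I_j}E\,dx=a_j\int_{I_j}xE\,dx=0.\tag{1.3}$$
These are the zeros of the generalized gradient of [8], and they include all local minimum points [8, Propositions 2.4 and 2.11]. Hausdorff dimension refers to the supremum norm, and piecewise defined functions have finitely many pieces.

**Theorem 1.2.** *Let $d=1$, $L>0$, $h\ge2$, and $\delta>0$. Then*

1. *for every continuous piecewise polynomial $f$, the set $\{\mathcal N^\theta\colon\theta\text{ is critical}\}$ has Hausdorff dimension at most $\lceil h/3\rceil$,*
2. *there is a continuous piecewise affine $f$ for which the realization functions of local minimum points with risk larger than $\delta+\inf\mathcal R_{f,h}$ form a set of Hausdorff dimension $\lceil h/3\rceil$, and*
3. *there is a continuous piecewise affine $f$ for which the realization functions of global minimum points form a set of Hausdorff dimension $\lceil h/3\rceil$.*

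*In items 2 and 3 the dimension is already attained by parameters whose $h$ neurons have non-zero outer weights and distinct breakpoints in $(0,L)$.*

Together with [8, Theorem 1.2], this determines the maximal dimension for every width: it is $0$ for $h=1$ and $\lceil h/3\rceil$ for $h\ge2$. The same value is obtained for best approximations by linear splines with free knots (Remark 4.14). We do not decide whether finiteness holds at all widths when $f$ is a single polynomial.

Section 2 expresses criticality as a Hermite interpolation condition for a cubic spline. This viewpoint is classical for free knots (cf. [1, 2]). Section 3 contains the examples. From [8] it takes the method of proving local minimality along a manifold of critical points, and the use of inactive neurons in Theorem 1.1. Section 4 proves the upper bound.

## 2 Critical points and cubic splines

In this section we introduce coordinates on realization functions and rewrite (1.3) in these coordinates.

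**Setting 2.1.** Let $d=1$ and let $\|\cdot\|$ be the norm of $L^2([0,L])$. Let $\mathcal L_k$ be the set of continuous piecewise affine functions $N$ with exactly $k$ breakpoints $q_1<\dots<q_k$ in $(0,L)$. Put $q_0=0$ and $q_{k+1}=L$. The *interval $j$* is $[q_j,q_{j+1}]$. Its length is $\ell_j$, and the slope of $N$ on it is $s_j$. Put
$$v_i=s_i-s_{i-1}\ne0,\qquad y_i=N(q_i),\qquad r_i=f(q_i)-y_i .$$
Let $F$ and $S$ be the second primitives of $f$ and $N$ which vanish at $0$ together with their first derivatives. Let $D=F-S$ and $\mu=D(L)$.

The coordinates $(y_0,s_0,(q_i),(v_i))$ identify $\mathcal L_k$ with an open subset of $\mathbb R^{2k+2}$. The inclusion into $C([0,L])$ is locally Lipschitz. The inclusion into $L^2$ is $C^1$ and has an injective derivative. This derivative maps a tangent vector to a function which is affine on each interval and jumps by $-v_i\,\delta q_i$ at $q_i$.

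**Lemma 2.2 (First-order conditions).** *Let $\theta$ be critical and $N=\mathcal N^\theta\in\mathcal L_k$. Then $k\le h$, and there are $\sigma_0,\dots,\sigma_{k+1}\in\{0,1\}$ with $\sigma_0=0$ and $\sigma_{k+1}=1$ such that*
$$S(q_i)=F(q_i)-\sigma_i\mu,\qquad S'(q_i)=F'(q_i)\qquad(0\le i\le k+1),\tag{2.1}$$
$$\mu=0\quad\text{or}\quad\sum_{j=0}^k\tau_js_j=0,\qquad\text{where }\tau_j=\sigma_{j+1}-\sigma_j.\tag{2.2}$$

*Proof of Lemma 2.2.* By (1.3), $D'(L)=0$, and $f-N$ is orthogonal to affine functions on $I_j$ whenever $a_j\neq0$. For such a neuron there are three relevant cases:

- If $I_j=[0,q)$, then $D(q)=D'(q)=0$.
- If $I_j=(q,L]$, then $D(q)=\mu$ and $D'(q)=0$.
- If $I_j\supseteq(0,L)$, then $\mu=0$.

Every $q_i$ is the breakpoint of such a neuron, which gives $k\le h$ and (2.1).

If $\mu\ne0$, the third case does not occur, and such neurons with a common breakpoint in $(0,L)$ are active on the same side. Hence $N$ differs by a constant from $\sum_{\sigma_i=1}v_i(x-q_i)_++\sum_{\sigma_i=0}v_i(q_i-x)_+$. Therefore $\sum_j\tau_js_j=s_0+\sum_{i=1}^k(1-\sigma_i)v_i=0$. ∎

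**Lemma 2.3 (Risk differences).** *Let $N\in\mathcal L_k$ and assume that $D$ and $D'$ vanish at $q_0,\dots,q_{k+1}$. Equivalently, assume that $f-N$ is orthogonal to affine functions on each interval. If $M$ is an affine function plus $\sum_i\lambda_i(x-z_i)_+$ with $z_i\in(0,L)$, then*
$$\|M-f\|^2-\|N-f\|^2=\|M-N\|^2-2\sum_i\lambda_iD(z_i).\tag{2.3}$$

*Proof of Lemma 2.3.* Integration by parts gives $\int_0^L(x-z)_+(f-N)\,dx=D(z)$. Hence $\int(f-N)N=0$ and $\int(f-N)M=\sum_i\lambda_iD(z_i)$. ∎

## 3 On families of minimum points for piecewise affine target functions

Lemma 3.2 gives a criterion for local minimality. We verify it for two building blocks, one with two breakpoints and one with three. The first block yields Theorem 1.1. Placing blocks side by side yields the lower bounds in Theorem 1.2.

### 3.1 A criterion for local minimality

**Definition 3.1.** Let $T\subseteq\mathbb R^e$ be an open box. A smooth embedding $T\ni t\mapsto N_t\in\mathcal L_k$ is *admissible* for $f$ if there are $e$ pairwise non-adjacent indices in $\{1,\dots,k\}$, called *peaks*, such that for every $t$:

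- $f-N_t$ is orthogonal to affine functions on each interval,
- $r_i/v_i=(4/\ell_{i-1}+4/\ell_i)^{-1}$ at the peaks, and
- $r_i=0$ at all other breakpoints.

**Lemma 3.2 (Local minimality).** *If $(N_t)$ is admissible, then each $N_t$ is a local minimum point of $\|\cdot-f\|^2$ on $\mathcal L_k$, and $\|N_t-f\|$ does not depend on $t$.*

*Proof of Lemma 3.2.* The function $\|\cdot-f\|^2$ is $C^2$ in the coordinates, since $\|N\|^2$ is a polynomial and $z\mapsto\int(x-z)_+f$ is $C^2$. We have $D(q_i+x)=r_ix^2/2+o(x^2)$. By (2.3), the gradient vanishes at each $N_t$, so the value is independent of $t$. Moreover, half the Hessian is
$$\|\psi\|^2-\sum_{i\text{ peak}}\Big(\frac4{\ell_{i-1}}+\frac4{\ell_i}\Big)^{-1}J_i^2,$$
where $\psi$ is the image of the tangent vector in $L^2$ and $J_i$ is its jump at $q_i$.

For an affine function $\psi$ on an interval of length $\ell$, the squared value at a given endpoint is at most $(4/\ell)\int\psi^2$. By the Cauchy–Schwarz inequality,
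$$J_i^2\le\Big(\frac4{\ell_{i-1}}+\frac4{\ell_i}\Big)\int_{q_{i-1}}^{q_{i+1}}\psi^2 .$$
This inequality bounds a single linear functional, so equality holds on a space of dimension at most one. The intervals $(q_{i-1},q_{i+1})$ of different peaks are disjoint. Hence the Hessian is positive semidefinite and its kernel has dimension at most $e$.

We now apply [8, Proposition 3.12]. It states that a point on an $e$-dimensional $C^2$-manifold of critical points of a $C^2$-function is a local minimum point if the Hessian there is positive semidefinite with corank at most $e$. ∎

### 3.2 Two building blocks

**Lemma 3.3 (Boundary block).** *The family (1.2) is admissible for $f_*$ on $[0,12]$, and its peak is the breakpoint $t$.*

*Proof of Lemma 3.3.* Write $N_t=A(t-x)_++B(u-x)_+$ with $u=4t/(t-2)\in(8,12)$. Write (1.1) as $\sum_jc_j(z_j-x)_+$. Then
$$E(x):=6\int_x^{12}(y-x)(f_*-N_t)(y)\,dy=\sum_jc_j(z_j-x)_+^3-A(t-x)_+^3-B(u-x)_+^3 .$$
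This function vanishes on $[u,12]$. Also $E(0)=E'(0)=0$, because
$$\sum_jc_jz_j^3=0=At^3+Bu^3,\qquad \sum_jc_jz_j^2=-48=At^2+Bu^2 .$$
On $[t,4]$ we have $E(x)=3x(x-6)^2-B(u-x)^3$. Since $u-t=t(6-t)/(t-2)$,
$$B(u-t)^3=3t(6-t)^2,\qquad B(u-t)^2=3(t-2)(6-t),\qquad B(u-t)=3(t-2)^2/t .$$
Hence $E(t)=E'(t)=0$, which completes the orthogonality relations. Furthermore, $r_2=0$ and $r_1=E''(t)/6=-12/t$. Thus
$$\frac{r_1}{v_1}=\frac{t(6-t)}{16}=\Big(\frac4t+\frac4{u-t}\Big)^{-1}.\qquad∎$$

**Lemma 3.4 (Interior block).** *Let $g$ be the even piecewise affine function with breakpoints in $\mathbb Z$ which takes the values $6,6,6,7,2$ at $0,1,2,3,4$ and vanishes on $[5,\infty)$. For $|t|<1/2$ let $H_t$ be the hat function with support $[t-6,t+6]$ and maximum $8$ at $-2t$. Then $(H_t)$ is admissible for $g$ on $[-7,7]$, and its peak is the breakpoint $-2t$.*

*Proof of Lemma 3.4.* We have $\int_0^\infty g=24$ and $\int_0^\infty xg\,dx=48$. Put $z=-2t$ and $\ell=z-(t-6)=6+3z/2$. Then
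$$\int_{-\infty}^zg=24+6z=4\ell,\qquad\int_{-\infty}^z(z-x)g\,dx=48+24z+3z^2=\tfrac43\ell^2 .$$
These are also the corresponding integrals of $H_t$. The right half follows by symmetry. Both functions vanish outside $(t-6,t+6)$. At the peak, $r_2=-2$ and $v_2=-8(1/\ell_1+1/\ell_2)$. ∎

### 3.3 Non-global local minimum points

*Proof of Theorem 1.1.* First let $d=1$. Realize $N_t$ with two neurons, and give all other neurons the parameters $(w_j,b_j,a_j)=(0,-1,0)$. Near this $\theta$ the other neurons remain inactive, and the realization function lies in $\mathcal L_2$ with coordinates depending continuously on $\theta$. By Lemmas 3.2 and 3.3, $\theta$ is a local minimum point.

For $d>1$ set the additional inner weights to zero. Consider a nearby parameter and fix $(x_2,\dots,x_d)$. The restricted network is a one-dimensional network whose parameters are close to $\theta$, uniformly in $(x_2,\dots,x_d)$. Fubini's theorem therefore gives local minimality.

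It remains to compute the risks for $d=1$. The values of $f_*$ at $0,1,2,4,5,7$ are $-30,-6,-6,0,4,0$, so $\|f_*\|^2=448$. As $t\to4$, $N_t$ tends to $\frac34(8-x)_+-6(4-x)_+$, whose squared norm is $384$. Orthogonality and Lemma 3.2 give $\|N_t-f_*\|^2=448-384=64$. The network $-22(1-x)_+-2(4-x)_+$ has risk $20$, and $f_*$ is itself a network of width five. ∎

**Setting 3.5.** Let $h\ge2$ and $e=\lceil h/3\rceil$. By rescaling, we may take $L$ as large as we wish. On pairwise disjoint subintervals of $[0,L]$ place

- the boundary block on $[0,12]$, and
- if $e\ge2$, its mirror image on $[L-12,L]$ and $e-2$ translates of the interior block.

Add up the target functions, and add up the families, using one parameter for each block. This uses $\max\{2,3e-2\}\le h$ breakpoints. For each remaining breakpoint choose a new point $z$ outside the blocks, and add $(x-z)_+$ to both sums.

The result is a continuous piecewise affine $f$ with an admissible family $(N_t)_{t\in T}$ in $\mathcal L_h$, where $T\subseteq\mathbb R^e$. Each $N_t$ is realized by $h$ neurons with distinct breakpoints and non-zero outer weights. Since $t\mapsto N_t$ is locally bi-Lipschitz into $L^2$, the image of every non-empty open subset of $T$ has Hausdorff dimension at least $e$.

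**Proposition 3.6.** *Assume Setting 3.5 and let $\delta>0$. For a suitable continuous piecewise affine target function, every $N_t$ is the realization function of a local minimum point whose risk exceeds the infimum by more than $\delta$.*

*Proof of Proposition 3.6.* Choose an interval which avoids the blocks and the additional breakpoints. Let $\varphi\ne0$ be continuous, piecewise affine, supported in this interval, and orthogonal to affine functions. For every $\kappa$, the family is admissible for $f+\kappa\varphi$. By Lemma 3.2 it consists of realization functions of local minimum points, and their common risk is $\|f-N_t\|^2+\kappa^2\|\varphi\|^2$.

The function $z\mapsto\int(x-z)_+\varphi$ has second derivative $\varphi$, so it is not identically zero. Hence some $\psi=a(x-z)_+$ satisfies $\|\varphi-\psi\|<\|\varphi\|$. The network $\kappa\psi$ has risk $\kappa^2\|\varphi-\psi\|^2+O(\kappa)$. Take $\kappa$ large. ∎

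### 3.4 Global minimum points

We now keep the target function near the breakpoints of one member of the family, and make it agree with that member outside small neighborhoods of these points.

**Proposition 3.7.** *Assume Setting 3.5 and let $t^0\in T$. There is a continuous piecewise affine $\tilde f$ such that, for all $t$ near $t^0$, the function $N_t$ minimizes $\|\cdot-\tilde f\|$ on $\mathcal L_0\cup\dots\cup\mathcal L_h$.*

*Proof of Proposition 3.7.* Let $q_i,v_i,r_i,D$ belong to $N=N_{t^0}$. For small $|x|$,
$$D(q_i+x)=d_i(x):=r_ix^2/2+a_i^+x_+^3+a_i^-(-x)_+^3$$
with suitable constants $a_i^\pm$. Let $B\geq0$ be the cardinal cubic B-spline with support $[-2,2]$. For $\eta>0$,
$$d_i(x)=\sum_{j\in\mathbb Z}c_jB(x/\eta-j),\qquad c_j=d_i(j\eta)-\tfrac{\eta^2}6d_i''(j\eta)=r_i\eta^2\big(\tfrac{j^2}2-\tfrac16\big)+O_j(\eta^3).$$
Let $d_i^\eta$ be the partial sum over $|j|\le2$. It equals $d_i$ on $[-\eta,\eta]$, vanishes outside $[-4\eta,4\eta]$, and has second derivative bounded uniformly for $\eta\le1$.

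At a peak we have $|d_i^\eta|\le C\eta^2$. For small $\eta$ we also have
$$r_i\,(d_i-d_i^\eta)\ge0\tag{3.1}$$
on a neighborhood of $0$ which does not depend on $\eta$. Indeed, for $|x|\le4\eta$ only the coefficients with $3\le|j|\le5$ contribute, and they have the sign of $r_i$. For small $|x|\ge4\eta$ the difference is $d_i$. At the other breakpoints, $d_i^\eta(x)=\eta^3d_i^1(x/\eta)$, and so $|d_i^\eta(x)|\le C|x|^3$.

Put
$$D_\varepsilon=\sum_{i\text{ peak}}d_i^{\varepsilon}(\cdot-q_i)+\sum_{i\text{ not a peak}}d_i^{\sqrt\varepsilon}(\cdot-q_i),\qquad f_\varepsilon=N+D_\varepsilon''.$$
Then $f_\varepsilon$ is continuous and piecewise affine, and $\|f_\varepsilon-N\|\to0$ as $\varepsilon\to0$. For small $\varepsilon$, formula (2.3) holds with $f_\varepsilon$ and $D_\varepsilon$.

Suppose that, along a sequence $\varepsilon\to0$, functions $M_\varepsilon$ with at most $h$ breakpoints satisfy $\|M_\varepsilon-f_\varepsilon\|<\|N-f_\varepsilon\|$. Then $M_\varepsilon\to N$ in $L^2$. An $L^2$-limit of affine functions is affine, so every neighborhood of each $q_i$ eventually contains a breakpoint of $M_\varepsilon$. Hence $M_\varepsilon\in\mathcal L_h$, and $M_\varepsilon\to N$ in the coordinates.

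Let $z_i$ and $\lambda_i$ be the breakpoints and slope jumps of $M_\varepsilon$. By the injectivity of the derivative in Setting 2.1 and by (2.3), there are $c,C>0$ with
$$c|z-q|^2\le\|M_\varepsilon-N\|^2<2\sum_i\lambda_iD_\varepsilon(z_i)\le C(\varepsilon^2+|z-q|^3).$$
Therefore $|z-q|=O(\varepsilon)$. Away from the peaks this gives $D_\varepsilon(z_i)=D(z_i)$. At the peaks, $\lambda_i$ has the sign of $r_i$, so (3.1) gives $\lambda_iD_\varepsilon(z_i)\le\lambda_iD(z_i)$. Now (2.3) yields $\|M_\varepsilon-f\|<\|N-f\|$, contrary to Lemma 3.2.

Thus $N$ is a minimizer for $\tilde f=f_\varepsilon$ with some small $\varepsilon$. Since $D_\varepsilon=D$ near every $q_i$, (2.3) and Lemma 3.2 show that $\|N_t-\tilde f\|=\|N-\tilde f\|$ for $t$ near $t^0$. ∎

## 4 On an upper bound for the dimension

In this section we prove that a manifold of solutions of (2.1) and (2.2) in $\mathcal L_k$ has dimension at most $\lceil k/3\rceil$. If $\mu$ is constant, this follows from a three-term recursion (Subsection 4.2). A varying $\mu$ could add one dimension. To gain from it, the manifold would have to contain one of a few configurations with at most three breakpoints. We exclude these in Subsections 4.3–4.6 by comparing orders of poles.

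### 4.1 The linearized equations

**Setting 4.1.** Let $L=1$, let $f$ be continuous and piecewise polynomial, and fix $k$ and $\sigma$. Let $X\subseteq\mathcal L_k$ be a connected real analytic submanifold on which (2.1) and (2.2) hold. Call the interval $j$ a *switch* if $\tau_j\ne0$. The non-zero $\tau_j$ alternate in sign and sum to $1$.

After shrinking $X$, each $q_i$ is either constant or stays inside an interval on which $F$ is a polynomial $F_i$. For constant $q_i$ let $F_i$ be the affine Taylor polynomial of $F$ at $q_i$. We may also assume that each of the finitely many analytic functions and forms below vanishes either identically or nowhere.

**Proposition 4.2.** *Assume Setting 4.1. Then $\dim X\le\lceil k/3\rceil$.*

The proof is completed in Subsection 4.7. The setting is invariant under the reflection $x\mapsto1-x$, which reverses the sequence $(\tau_j)$ and replaces $\mu$ by $-\mu$.

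Let $S_j$ be the cubic polynomial which agrees with $S$ on the interval $j$. Put $u_i=F_i'(q_i)$ and $\Delta_j=F_{j+1}(q_{j+1})-F_j(q_j)-\tau_j\mu$. Cubic Hermite interpolation and (2.1) give
$$y_j=\frac{6\Delta_j}{\ell_j^2}-\frac{4u_j+2u_{j+1}}{\ell_j},\qquad y_j+y_{j+1}=\frac{2(u_{j+1}-u_j)}{\ell_j},\qquad s_j=\frac{6(u_j+u_{j+1})}{\ell_j^2}-\frac{12\Delta_j}{\ell_j^3}.\tag{4.1}$$

Let $dS_j$ be obtained by differentiating the coefficients of $S_j$ on $X$, and put $\omega_i=r_i\,dq_i$. Differentiating (2.1) gives $(dS_j)(q_i)=-\sigma_i\,d\mu$ and $(dS_j)'(q_i)=\omega_i$ for $i\in\{j,j+1\}$. Hence $\alpha_j=(dS_j)''(q_j)$ and $\beta_j=(dS_j)''(q_{j+1})$ satisfy
$$\alpha_j=-\frac{6\tau_j\,d\mu}{\ell_j^2}-\frac{4\omega_j+2\omega_{j+1}}{\ell_j},\qquad\beta_j=\frac{6\tau_j\,d\mu}{\ell_j^2}+\frac{2\omega_j+4\omega_{j+1}}{\ell_j}.\tag{4.2}$$
Put $g_i=6(\tau_{i-1}/\ell_{i-1}^2+\tau_i/\ell_i^2)$ and $\gamma=12\sum_j\tau_j^2/\ell_j^3$. From $S_i-S_{i-1}=v_i(x-q_i)^3/6$ we obtain
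$$v_i\,dq_i=\beta_{i-1}-\alpha_i=\frac{2\omega_{i-1}}{\ell_{i-1}}+\Big(\frac4{\ell_{i-1}}+\frac4{\ell_i}\Big)\omega_i+\frac{2\omega_{i+1}}{\ell_i}+g_i\,d\mu .\tag{4.3}$$
If $\mu$ is not constant, then $\sum_j\tau_js_j=0$ on $X$. Since $ds_j=(\beta_j-\alpha_j)/\ell_j$, this gives
$$\gamma\,d\mu+\sum_{i=1}^kg_i\omega_i=0.\tag{4.4}$$
Finally, if $r_i=0$ and $q_i$ is not constant, then differentiating $y_i=F_i''(q_i)$ gives
$$\beta_{i-1}=(F_i'''(q_i)-s_{i-1})\,dq_i,\qquad\alpha_i=(F_i'''(q_i)-s_i)\,dq_i.\tag{4.5}$$

### 4.2 Clusters

Let $K$ be a subspace of a tangent space of $X$. Call an index $i$ *loaded* if $\omega_i|_K\ne0$. The indices $0$ and $k+1$ are never loaded. A *cluster* is a maximal set of loaded indices in which successive elements differ by at most $2$. If there are $m$ clusters, then $k\ge3m-2$.

**Lemma 4.3 (One dimension for each cluster).** *Assume that on $K$ every $\alpha_j$ and $\beta_j$ is a linear combination of $\omega_j$ and $\omega_{j+1}$, where $\omega_{j+1}$ has a non-zero coefficient in $\alpha_j$ and $\omega_j$ has a non-zero coefficient in $\beta_j$. Then $\dim K\le m$.*

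*Proof of Lemma 4.3.* Restrict all forms to $K$. If all $\omega_i$ vanish on a vector, then so do all $\alpha_j$, $\beta_j$, and $dq_i$, and the vector is zero. It therefore suffices to show that the forms $\omega_i$ of one cluster are proportional.

If $i$ is loaded, then $dq_i=\omega_i/r_i$. The identity $v_i\,dq_i=\beta_{i-1}-\alpha_i$ then shows that $\omega_{i+1}$ is a multiple of $\omega_i$ whenever $\omega_{i-1}$ is. By induction, this settles every maximal run of consecutive loaded indices.

Now let $i-1$ and $i+1$ be loaded while $i$ is not. Then $\beta_{i-1}$ and $\alpha_i$ are non-zero multiples of $\omega_{i-1}$ and $\omega_{i+1}$, respectively. If $dq_i=0$ on $K$, they are equal. Otherwise $r_i=0$, and by (4.5) both are multiples of $dq_i$. ∎

**Corollary 4.4.** *Proposition 4.2 holds if $\mu$ is constant or if there is only one switch.*

*Proof of Corollary 4.4.* Let $K$ be the whole tangent space. For constant $\mu$, Lemma 4.3 applies by (4.2). If $\mu$ is not constant and $j$ is the only switch, then (4.4) reads $d\mu=-\ell_j(\omega_j+\omega_{j+1})/2$. Hence $\alpha_j=\beta_j=(\omega_{j+1}-\omega_j)/\ell_j$, and Lemma 4.3 applies again. ∎

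### 4.3 The ends of a cluster

From now on $d\mu\ne0$ and $K=\ker d\mu$. Thus $i$ is loaded exactly when $\omega_i$ and $d\mu$ are linearly independent.

**Lemma 4.5 (Feet).** *Let $i<k$ be the last index of a cluster and let $j=i+1$. Then $q_j$ is not constant, $\omega_j=0$, $\deg F_j\le3$, $S_j=F_j-\sigma_j\mu$, and $\tau_j=0$.*

*Proof of Lemma 4.5.* On $K$ we have $\alpha_j=\beta_j=ds_j=0$ and $v_j\,dq_j=2\omega_i/\ell_i\ne0$. Since $j$ is not loaded, $r_j=0$. By (4.5), $F_j'''(q_j)=s_j$ on $X$. Differentiating along $K$ gives $F_j''''=0$. The cubics $S_j$ and $F_j-\sigma_j\mu$ therefore agree to third order at $q_j$, so they are equal. Evaluating $dS_j=-\sigma_j\,d\mu$ at $q_{j+1}$ gives $\sigma_{j+1}=\sigma_j$. ∎

We call such an index $j$, and its mirror image to the left of a cluster, a *foot*. When we consider a single cluster, we shift the indices so that it begins with $1$ and ends with $n$. Its *pattern* is $(\tau_0,\dots,\tau_n)$. Each of its *ends* $0$ and $n+1$ is a foot or an endpoint of $[0,1]$, which we call a *wall*. In both cases $\omega_0=\omega_{n+1}=0$.

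At a left foot, $S_0=F_0-\sigma_0\mu+v_0(x-q_0)^3/6$. Put $P=F_1-F_0$. Evaluation at $q_1$ gives $P'(q_1)=v_0\ell_0^2/2\neq0$ and
$$\tau_0\mu=P(q_1)-\tfrac13\ell_0P'(q_1),\qquad y_1=F_0''(q_1)+\frac{2P'(q_1)}{\ell_0},\qquad s_0=F_0'''+\frac{2P'(q_1)}{\ell_0^2}.\tag{4.6}$$
At a right foot put $Q=F_{n+1}-F_n$. In the same way, $Q'(q_n)\ne0$ and
$$\tau_n\mu=Q(q_n)+\tfrac13\ell_nQ'(q_n),\qquad y_n=F_{n+1}''(q_n)+\frac{2Q'(q_n)}{\ell_n},\qquad s_n=F_{n+1}'''-\frac{2Q'(q_n)}{\ell_n^2}.\tag{4.7}$$

**Lemma 4.6 (Clusters with $n=1$).** *If $n=1$, the pattern is $(0,0)$.*

*Proof of Lemma 4.6.* Equation (4.3) forces $g_1=0$. If the pattern is not $(0,0)$, then $\tau_0=-\tau_1\ne0$ and $\ell_0=\ell_1$. The functions $q_1$ and $\mu$ are independent. At a wall the length is $q_1$ or $1-q_1$, while at a foot it depends on $\mu$ by (4.6) and (4.7). Hence both ends are feet, and
$$\frac{P(q_1)-\tau_0\mu}{P'(q_1)}=\frac{-\tau_0\mu-Q(q_1)}{Q'(q_1)}.$$
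Comparing coefficients in $\mu$ gives $P'=Q'$ and $P=-Q$. This contradicts $P'\ne0$. ∎

### 4.4 Valuations

The complex-valued real analytic functions on $X$ form an integral domain. We use valuations $\nu$ of its field of fractions which are trivial on $\mathbb C$. Every valuation of a subfield extends to the whole field [11, Chapter XII]. In particular, if $p$ and $q$ have independent differentials, then the order of vanishing along a line in the $(p,q)$-plane yields such a valuation.

We write $a=O(b)$, $a\prec b$, and $a\asymp b$ if $\nu(a)\ge\nu(b)$, $\nu(a)>\nu(b)$, and $\nu(a)=\nu(b)$, respectively. We write $a\approx b$ if $a-b\prec b$. An element is *bounded* if it is $O(1)$, and *infinite* otherwise. It is *generic* if it is bounded and its residue is not in $\mathbb C$. If $q$ is generic, then $M(q)\asymp1$ for every non-zero $M\in\mathbb C(x)$.

**Lemma 4.7 (Four rules).** *The following hold for every valuation.*

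**(V1)** *Let $q$ be generic, $q'-q\prec1$, and $\varepsilon\prec1$. Let $M,\tilde M\in\mathbb C(x)$ with $M$ non-constant. If $M(q)-\tilde M(q')=O(\varepsilon)$, then $M=\tilde M$ and $q'-q=O(\varepsilon)$.*

**(V2)** *Let $\tau_j=0$, $q_j$ generic, and $q_{j+1}$ bounded. If $\ell_j\prec1$ and $F_j\ne F_{j+1}$, then $y_j\approx-y_{j+1}\approx6(F_{j+1}-F_j)(q_j)/\ell_j^2$. Otherwise $y_j$ and $y_{j+1}$ are bounded.*

**(V3)** *Let $q_n$ be generic, and let $y_n$ or $s_n$ be infinite. If $\mu$ is bounded, the right end is a foot. If the right end is a foot, then $y_n$ is infinite, $\ell_n\asymp1/y_n$, and $\tau_n\mu=Q(q_n)+O(1/y_n)$. The mirror statement holds at the left end.*

**(V4)** *Let $n=3$, $q_2$ generic, $q_3$ infinite, and $\rho=\max\{3,\deg F_3\}$. If $\tau_2\mu$ is bounded, then $s_2=O(q_3^{\rho-3})$, and $y_2$ is bounded for $\rho=3$ and satisfies $y_2\asymp q_3^{\rho-2}$ for $\rho\ge4$. If $\mu$ is bounded, or if $\rho\ge4$ and $\mu\prec q_3^\rho$, then $s_3=O(q_3^{\rho-3})$.*

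*Moreover, if $\tau_n=0$, then $y_n=Y(q_n)$ for some $Y\in\mathbb C(x)$.*

*Proof of Lemma 4.7.* For (V1), taking residues gives $M=\tilde M$, and then $M(q')-M(q)\approx M'(q)(q'-q)$ unless $q'=q$.

Rule (V2) follows from (4.1). Note that for $F_j=F_{j+1}$ both $y_j$ and $y_{j+1}$ are polynomials in $q_j$ and $q_{j+1}$.

Rule (V3) and the last statement follow from (4.1) at a wall and from (4.7) at a foot.

For (V4), let $c$ be the coefficient of $x^\rho$ in $F_3$. By (4.1), $y_2=(6-2\rho)c\,q_3^{\rho-2}+O(q_3^{\rho-3})$. The bound for $s_2$, and the bound for $s_3$ at a wall, also follow from (4.1). At a foot, $\deg F_4\le3$ and the hypothesis on $\mu$ give $\mu\prec Q(q_3)$. Hence $\ell_3\asymp q_3$ by (4.7), and the bound for $s_3$ follows. ∎

### 4.5 Clusters which begin with two switches

In this subsection $n\ge2$ and $\tau_0=-\tau_1\ne0$. Here and in Subsection 4.6 we write
$$p=q_1,\qquad q=q_2,\qquad t=\ell_1=q-p .$$

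**Lemma 4.8 (Dependent breakpoints).** *If $dp\wedge dq=0$, then the left end is a wall, $q=2p$, and $g_2\,d\mu+2\omega_3/\ell_2$ is a multiple of $\omega_1$.*

*Proof of Lemma 4.8.* Equation (4.3) for $i=1$ gives $g_1=0$, that is, $\ell_0=\ell_1$. So $dq_0$ is a multiple of $\omega_1$. At a foot this contradicts $v_0\,dq_0=2\omega_1/\ell_0+6\tau_0\,d\mu/\ell_0^2$. The last claim is (4.3) for $i=2$. ∎

**Lemma 4.9 (Left foot).** *Assume that $dp\wedge dq\neq0$ and that the left end is a foot. Put $R=F_2-F_0$. There is a valuation for which $p$ is generic, $t\prec1$, and*
$$\ell_0\asymp t^2,\qquad\tau_0\mu=P(p)+O(t^2),\qquad y_1\approx-y_2\approx6R(p)/t^2\asymp t^{-2},\qquad s_1\asymp t^{-3},\qquad v_1\asymp t^{-4}.$$

*Proof of Lemma 4.9.* Since $\sigma_2=\sigma_0$, the polynomial $v_0(x-q_0)^3/6+v_1(x-p)^3/6$ agrees with $R$ to first order at $q$. Eliminating $v_0$ and $v_1$ gives, for $\xi=t/\ell_0$,
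$$\frac{(1+\xi)^2}{\xi}=\frac{3R(q)-(q-p)R'(q)}{(q-p)P'(p)}.\tag{4.8}$$
The left side is positive on $X$, so $R\ne0$. For every extension of the order along $t=0$, equation (4.8) gives $\xi\asymp t$ or $\xi\asymp1/t$. We claim that the second alternative can be arranged. If $\xi\notin\mathbb C(p,q)$, this follows by applying the automorphism $\xi\mapsto1/\xi$ of $\mathbb C(p,q,\xi)$.

Let $\xi\in\mathbb C(p,q)$. The left side of (4.8) has even degree in $q$, so $R$ is not constant. As a function of $p$, it has only zeros of even order. The numerator on the right has the simple zero $p=z$, where $z=q-3R(q)/R'(q)\ne q$. Hence $P'(z)=0$. Thus $z\in\mathbb C$ and $R=c(x-z)^3$.

As a function of $q$, the right side of (4.8) now has degree two, poles at $p$ and $\infty$, and a double zero at $z$. So $\xi$ has degree one in $q$, and $\xi$ or $1/\xi$ equals $(q-p)/(p-z)$. The first possibility gives $q_0=z$, although a foot is not constant. Hence $\xi\asymp1/t$.

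Now (4.8) gives $\ell_0\approx P'(p)t^2/(3R(p))$. The remaining assertions follow from (4.6) and (4.1). ∎

**Lemma 4.10 (Left wall).** *Assume that $dp\wedge dq\ne0$ and that the left end is a wall. Then one of the following holds, where $q$ is generic for all valuations mentioned.*

**(a)** *For some valuation, $\mu$ is infinite, $y_2\approx-24\mu/q^2$, and $v_1\approx-192\mu/q^3$.*

**(b)** *$F_1'\ne F_2'$. For some valuation $\nu_0$, both $\mu$ and $y_2$ are bounded and $v_1$ is infinite. For some valuation $\nu_1$ we have $t\prec1$, $y_2\asymp t^{-1}$, $v_1\asymp t^{-2}$, and $\mu=(F_1-F_2)(q)+O(t)$.*

**(c)** *$F_2$ has degree four and leading coefficient $c$. For two valuations $\nu_0$ and $\nu_1$, $\mu$ is bounded and $v_1$ is infinite, and $y_2$ has the residue of $F_2''(q)-2cq^2$ and of $F_2''(q)+2cq^2$, respectively.*

*Proof of Lemma 4.10.* Here $(\sigma_0,\sigma_1,\sigma_2)=(0,1,0)$. Solving (4.1) on the intervals $0$ and $1$ gives
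$$y_1=\frac{2\big(3F_2(q)-tF_2'(q)-2qF_1'(p)\big)}{q(q-2p)},\qquad\mu=F_1(p)-\tfrac23pu_1+\tfrac16p^2y_1,$$
$$s_0=\frac2p\Big(y_1-\frac{u_1}p\Big),\qquad y_2=\frac{2(u_2-u_1)}t-y_1,\qquad s_1=\frac{y_2-y_1}t .$$
If $y_1$ has a pole along $q=2p$, we obtain (a). Otherwise $4pF_1'(p)=3F_2(2p)-pF_2'(2p)$. Writing $F_2=\sum_jc_jx^j$, this means
$$xF_1'(x)=\sum_j2^{j-3}(6-j)c_jx^j .$$
Since $2^{j-3}(6-j)=j$ exactly for $j\in\{2,3,4\}$, we have $F_1'=F_2'$ if and only if $F_2=c_2x^2+c_3x^3+c_4x^4$.

Let $\nu_0$ and $\nu_1$ be the orders along $p=0$ and $t=0$. For both of them, $y_1$ and $\mu$ are bounded. If $F_1'=F_2'$, the formulas above give
$$y_2=F_2''(q)+2c_4q(2p-q),\qquad v_1=\frac{4c_4q^3}{pt}.$$
Since $v_1\ne0$, this is (c).

Let $F_1'\ne F_2'$. The assertions of (b) for $\nu_1$ follow from the formulas above and from $\Delta_1=O(t)$. For $\nu_0$, both $y_2$ and $s_1$ are bounded. If $s_0$ were bounded too, then $F_1'(0)=0$ and $2(3F_2(q)-qF_2'(q))=F_1''(0)q^2$. This would give $F_2=c_2x^2+c_3x^3$ and hence $F_1'=F_2'$. So $v_1=s_1-s_0$ is infinite. ∎

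### 4.6 Clusters with $n=2$ and $n=3$

**Lemma 4.11.** *If $n=2$, the pattern has at most one non-zero entry.*

*Proof of Lemma 4.11.* Up to reflection, we must exclude $(\tau,-\tau,0)$, $(\tau,-\tau,\tau)$, and $(\tau,0,-\tau)$, where $\tau=\pm1$.

*The pattern $(\tau,-\tau,0)$.* Since $\omega_3=0$ and $g_2\ne0$, Lemma 4.8 gives $dp\wedge dq\ne0$. By Lemma 4.7, $y_2=Y(q)$. This contradicts Lemma 4.9 and each alternative of Lemma 4.10.

*The pattern $(\tau,-\tau,\tau)$.* First assume that one end is a foot, say the left one. By Lemma 4.8, the valuation of Lemma 4.9 is available. Rule (V3) gives $P(p)=Q(q)+O(t^2)$. Then (V1) gives $t=O(t^2)$, which is false.

If both ends are walls, then $k=2$. By (4.4), $\omega_1$ and $\omega_2$ are independent. Insert (4.4) into (4.3) for $i=1$ and compare the coefficients of $\omega_2$. This gives $2\gamma=\ell_1g_1g_2$ as an identity of rational functions of $p$ and $q$. But along $p=0$ the left side has a pole of order three and the right side a pole of order two.

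*The pattern $(\tau,0,-\tau)$.* Since $g_1\ne0$, (4.3) gives $dp\wedge dq\ne0$. The pattern does not sum to $1$, so one end is a foot, say the right one. We use the order along $t=0$.

If $F_1\ne F_2$, then $y_1\asymp y_2\asymp t^{-2}$ by (V2). Rule (V3), applied first on the right and then on the left, gives $P(p)=-Q(q)+O(t^2)$. This contradicts (V1).

If $F_1=F_2$, then $\deg F_1\ge4$ because $r_1\ne0$. The error formula for Hermite interpolation gives $y_1=F_1''(p)+O(t^2)$ and $y_2=F_1''(q)+O(t^2)$. By (4.7),
$$-\tau\mu=M(q)+O(t^2),\qquad M=Q-\frac{2(Q')^2}{3Q''}.$$
The function $M$ is not constant, because $\deg Q\ge4$ and so its leading terms do not cancel. At the left end, (4.6) or (4.1) likewise gives $\mu=\tilde M(p)+O(t^2)$ with $\tilde M\in\mathbb C(x)$. This again contradicts (V1). ∎

**Lemma 4.12.** *If there are at least three switches, they do not all belong to one cluster with $n=3$.*

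*Proof of Lemma 4.12.* Suppose that they do. Up to reflection, the pattern is
$$\mathrm A=(1,-1,1,0)\qquad\text{or}\qquad\mathrm B=(1,-1,0,1).$$
By (2.2), $v_1=s_2$ in case A and $v_1=s_3$ in case B.

*Step 1: $dp\wedge dq\ne0$.* Since $g_3>0$, (4.3) for $i=3$ shows that $\omega_2$ and $\omega_3$ are independent. Suppose that $dp\wedge dq=0$. Lemma 4.8 and (4.4), read modulo $\omega_1$, give $\ell_0=\ell_1$ and $2\gamma=\ell_2g_2g_3$. In case B this is impossible because $g_2<0$. In case A it says that $\ell_1/\ell_2$ is a root of $x^3-3x-4$. Then $dq_3$ is a multiple of $dq_2$, a contradiction. Hence Lemma 4.9 or Lemma 4.10 applies.

*Step 2: alternative (a).* In case A, equations (2.1) at $q_3$ read
$$F_2(q)+u_2\ell_2+\tfrac12y_2\ell_2^2+\tfrac16s_2\ell_2^3=F_3(q_3)-\mu,\qquad u_2+y_2\ell_2+\tfrac12s_2\ell_2^2=F_3'(q_3).$$
If $q_3$ is infinite, then $F_3(q_3)\approx s_2q_3^3/6$ and $F_3'(q_3)\approx s_2q_3^2/2$. This forces $\deg F_3=3$ and $s_2$ bounded, which is false. If $q_3$ is bounded, divide both equations by $\mu$. The residue $\lambda$ of $\ell_2/q$ then satisfies $12\lambda^2+32\lambda^3=1$ and $\lambda+4\lambda^2=0$. These equations have no common solution.

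In case B we have $s_3\asymp y_2\asymp\mu$. If $q_3$ is infinite, (V4) gives $\rho\ge4$, $\mu\asymp q_3^{\rho-2}$, and $s_3\prec\mu$, a contradiction. If $q_3$ is bounded, (V2) gives $\ell_2\prec1$ and $y_3\approx24\mu/q^2$. At a right foot, (V3) would make $\mu$ bounded. At a right wall, (4.1) gives $y_3\approx-6\mu/(1-q)^2$, which is impossible for generic $q$.

For all remaining valuations, namely those of Lemma 4.9, (b), and (c), $q$ is generic, $\mu$ is bounded, $v_1$ is infinite, and $y_2\prec v_1$. By (V4), $q_3$ is bounded for each of them.

*Step 3: the remaining valuations in case A.* Since $s_2$ is infinite, (4.1) gives $\ell_2\prec1$. Moreover,
$$y_2=\frac{2\big(F_3'(q_3)-F_2'(q)\big)}{\ell_2}-Y(q_3).$$
If $F_3'=F_2'$, then $y_2$ has the residue of $2F_2''(q)-Y(q)$ for each of these valuations. This contradicts Lemma 4.9, (b), and (c).

So $F_3'\ne F_2'$ and $y_2\asymp1/\ell_2$. This contradicts the properties of $\nu_0$ in (b) and (c). For the valuation of Lemma 4.9 we obtain $\ell_2\asymp t^2$, and (4.1) gives $\Delta_2=O(t^2)$. Hence $P(p)=(F_3-F_2)(q)+O(t^2)$, contrary to (V1).

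*Step 4: the remaining valuations in case B.* First consider $\nu_1$ in (c). If $q_3$ were generic, (V3) would make $y_3$ infinite, and (V2) would then make $y_2$ infinite. So $q_3$ has a residue $z\in\mathbb C$. By (4.1),
$$F_2''(q)+2cq^2=\frac{6(F_3(z)-F_2(q))}{(z-q)^2}-\frac{4F_2'(q)+2F_3'(z)}{z-q}$$
holds in $\mathbb C(q)$. The leading terms at infinity are $14cq^2$ and $10cq^2$, a contradiction.

For $\nu_1$ in (b), and for the valuation of Lemma 4.9, $y_2$ is infinite. By (V2) and (V3), the right end is a foot and
$$y_3\approx-y_2,\qquad\ell_3\asymp\ell_2^2\asymp1/y_2,\qquad\mu=Q(q_3)+O(\ell_2^2).$$
In (b) we have $t\asymp\ell_2^2$, so (V1) gives $\ell_2=O(\ell_2^2)$, which is false.

Finally, consider the valuation of Lemma 4.9, for which $\ell_2\asymp t$. Rule (V1) gives $Q=P$ and $q_3-p=O(t^2)$, so $\ell_2\approx-t$. From $y_3\approx y_1$ we obtain $\ell_3\approx\ell_0$. Comparing the formulas for $\mu$ in (4.6) and (4.7) then gives
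$$q_3-p\approx-\tfrac23\ell_0 .$$
Comparing $y_2\approx-6R(p)/t^2$ with (V2) gives $F_3=F_0$.

Put $U=S_1-F_0$. Since $\sigma_3=0$, the cubic $S_2-F_0=U+v_2(x-q)^3/6$ has a double zero at $q_3$. Hence
$$3U(q_3)=\ell_2U'(q_3).$$
On the other hand, (4.6) and Lemma 4.9 give
$$U(p)=\tfrac13\ell_0P'(p),\qquad U'(p)=P'(p),\qquad U''(p)=2P'(p)/\ell_0,\qquad U'''\asymp t^{-3}.$$
Taylor expansion at $p$ yields $U(q_3)=O(t^2)$ and $U'(q_3)\approx-P'(p)/3$. Thus $\ell_2=O(t^2)$, contrary to $\ell_2\asymp t$. ∎

### 4.7 The maximal dimension

*Proof of Proposition 4.2.* Suppose that $\dim X>\lceil k/3\rceil$. By Corollary 4.4, $\mu$ is not constant and there are at least three switches. Lemma 4.3, applied to $K=\ker d\mu$, gives $\dim X\le m+1$. Hence $m\ge1$ and $k\le3m$.

Let $n_1,\dots,n_m$ be the values of $n$ for the clusters. Let $\gamma_1,\dots,\gamma_{m-1}\ge2$ be the numbers of breakpoints between successive clusters. Let $\gamma_0$ and $\gamma_m$ be the numbers of breakpoints before the first and after the last cluster. Then
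$$\sum_{i=1}^m(n_i-1)+\sum_{i=1}^{m-1}(\gamma_i-2)+\gamma_0+\gamma_m=k-3m+2\le2.\tag{4.9}$$
In particular, all $n_i\le3$. Each term on the left bounds the number of switches in the corresponding part of $[0,1]$, except possibly for a cluster with $n_i=3$:

- A cluster with $n_i\le2$ has at most $n_i-1$ switches, by Lemmas 4.6 and 4.11.
- An inner gap contains $\gamma_i-1$ intervals outside the clusters. By Lemma 4.5, at most $\gamma_i-2$ of them are switches.
- The outer gaps contain $\gamma_0$ and $\gamma_m$ such intervals.

If no $n_i$ equals $3$, then (4.9) allows at most two switches, a contradiction. If some $n_i$ equals $3$, then all other terms in (4.9) vanish. So all switches belong to that cluster, contrary to Lemma 4.12. ∎

**Corollary 4.13.** *Let $f$ be continuous and piecewise polynomial. The functions in $\mathcal L_0\cup\dots\cup\mathcal L_h$ which satisfy (2.1) and (2.2) for some $\sigma$ form a set of Hausdorff dimension at most $\lceil h/3\rceil$.*

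*Proof of Corollary 4.13.* Rescale to $L=1$. For each $k$ and $\sigma$ the solutions form a semialgebraic subset of $\mathcal L_k$. Every semialgebraic set is a finite union of connected real analytic submanifolds [3, Proposition 2.9.10]. By Proposition 4.2, each of them has dimension at most $\lceil k/3\rceil$. The inclusion into $C([0,1])$ is locally Lipschitz, so it does not increase Hausdorff dimension. ∎

*Proof of Theorem 1.2.* Lemma 2.2 and Corollary 4.13 prove item 1. Propositions 3.6 and 3.7, together with Setting 3.5, give the lower bounds in items 2 and 3 and the final assertion. The matching upper bounds follow from item 1, because local minimum points are critical. ∎

**Remark 4.14 (Linear splines with free knots).** Let $N\in\mathcal L_k$ be a best $L^2$-approximation of $f$ from $\mathcal L_0\cup\dots\cup\mathcal L_h$. Differentiating in the coordinates shows that $f-N$ is orthogonal to affine functions on each interval. So (2.1) holds with $\mu=0$. By Corollary 4.13 and Proposition 3.7, for $h\ge2$ the maximal Hausdorff dimension of the set of best approximations, over all continuous piecewise polynomial $f$, is also $\lceil h/3\rceil$.

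## References

[1] M. J. Baines, Algorithms for optimal discontinuous piecewise linear and constant $L_2$ fits to continuous functions with adjustable nodes in one and two dimensions. *Math. Comp.* 62 (1994), 645–669.

[2] D. L. Barrow, C. K. Chui, P. W. Smith, and J. D. Ward, Unicity of best mean approximation by second order splines with variable knots. *Math. Comp.* 32 (1978), 1131–1143.

[3] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[4] P. Cheridito, A. Jentzen, and F. Rossmannek, Landscape analysis for shallow neural networks: complete classification of critical points for affine target functions. *J. Nonlinear Sci.* 32 (2022). arXiv:2103.10922.

[5] C. Christof and J. Kowalczyk, On the omnipresence of spurious local minima in certain neural network training problems. *Constr. Approx.* 60 (2024), 197–224.

[6] S. Eberle, A. Jentzen, A. Riekert, and G. S. Weiss, Existence, uniqueness, and convergence rates for gradient flows in the training of artificial neural networks with ReLU activation. *Electron. Res. Arch.* 31 (2023).

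[7] L. Huang, L. Pang, T. Wang, and J. Lin, Local attraction to every effective width in shallow ReLU regression. arXiv:2612.36301.

[8] S. Ibragimov, A. Jentzen, T. Kröger, and A. Riekert, On the existence of infinitely many realization functions of non-global local minima for artificial neural networks with ReLU activation. arXiv:2202.11481 (numbering as in the version of October 2026).

[9] I. Safran and O. Shamir, Spurious local minima are common in two-layer ReLU neural networks. arXiv:1712.08968.

[10] J. P. Zimmermann, M. Grillo, A. Balakin, and G. Loho, Removing spurious minima for planar features by skip connections. arXiv:2610.01728.

[11] S. Lang, *Algebra*, revised third edition. Springer, 2002.
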